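# Orbital Stabilization of Point-to-Point Maneuvers That Start at an Unstabilizable Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether orbital stabilization of a point-to-point maneuver requires the initial equilibrium to be stabilizable. Suppose that the maneuver ends at a linearly stabilizable equilibrium and leaves the initial one at an exponential rate $\lambda>0$, tangentially to a controllable subspace of dimension at least two. Let $\mu\ge0$ be the growth rate of the uncontrollable modes at the initial equilibrium. If $\mu<2\lambda$, we construct a static Lipschitz feedback which makes the orbit asymptotically stable. An initial error $\delta$ then causes an excursion $O(\delta^\vartheta)$, for any prescribed $\vartheta<\min\{\lambda/(\lambda+\mu),\,1-\mu/(2\lambda)\}$. If $0<\mu\le\lambda$, no Lipschitz feedback exceeds this bound on $\vartheta$, whatever the system. A three-state example shows that it cannot be improved in general for $\lambda<\mu<2\lambda$ either, and that for $\mu>2\lambda$ stability may be unattainable by any input. For Pendubot maneuvers that start with the arm horizontal and the pendulum upright, and have $\lambda\ne\mu$, the condition $\mu<2\lambda$ is necessary and sufficient.

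## 1 Introduction

A *point-to-point* (PtP) maneuver takes a control system from one equilibrium to another along a known curve. When timing is unimportant, it is natural to stabilize this curve, the maneuver's *orbit*, by time-invariant feedback. Sætre and Shiriaev (2021) showed how to do so with a single Lipschitz control law. Building on the maneuver regulation of Hauser and Hindman (1995), they joined a transverse linearization along the orbit to the Jacobian linearizations at its ends. Both ends are assumed to be linearly stabilizable.

Some assumption is needed at the final equilibrium, since it inherits the orbit's asymptotic stability. The initial equilibrium, however, is only a point to be left, and underactuated mechanisms do have rest configurations with uncontrollable unstable modes. This raises the question of how much instability can be tolerated there.

If an equilibrium is itself to be stabilized, an uncontrollable mode with positive real part excludes differentiable feedback (Brockett, 1983). Hölder continuous feedback may still succeed (Kawski, 1989), by acting on the mode through nonlinear terms. More recent necessary conditions concern the topology of a stabilized set (Kvalheim and Koditschek, 2022) and the gain needed at an equilibrium (Christopherson and Jafari, 2026). These results do not answer our question. In particular, we allow modes that no input can keep small near the initial equilibrium, and we ask for Lipschitz feedback.

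The closest mechanism comes from the theory of heteroclinic cycles. If a transverse unstable eigenvalue is weaker than the eigenvalue along which the orbit departs, most nearby solutions may still follow the orbit, although those in a thin cusp escape (Melbourne, 1991). We show that feedback can remove this exceptional set, even when the transverse instability is almost *twice as fast* as the departure. It does so by hurrying the state along the orbit. The idea of spending the freedom of timing to overcome a limitation of the linearization is known from path following (Aguiar et al., 2005).

**Contributions.** Let $\lambda$ be the departure rate and $\mu$ the uncontrollable growth rate at the initial equilibrium. For maneuvers that depart exponentially in a controllable direction and end at a linearly stabilizable equilibrium, we provide:

1. A Lipschitz orbitally stabilizing feedback whenever $\mu<2\lambda$ and the controllable subspace has dimension at least two; see Theorem 5 in Section 4.
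2. Matching lower bounds. The exponent in our stability estimate is optimal for every such system if $0<\mu\le\lambda$, and in the worst case if $\lambda<\mu<2\lambda$. The factor two cannot be increased; see Theorems 7 and 9.
3. A proof that control laws which are differentiable up to the initial equilibrium in a cone around the orbit, such as those of Sætre and Shiriaev (2021), fail whenever $\mu>\lambda$; see Proposition 10.
4. An exact solvability condition for Pendubot maneuvers with $\lambda\neq\mu$ that start at an uncontrollable equilibrium; see Proposition 11 in Section 5.

The proofs are collected in the Appendix.

**Notation.** We write $y_\pm=\max\{\pm y,0\}$, and $\operatorname{dist}(\mathcal O,x)$ for the distance from $x$ to $\mathcal O$. The letters $C$ and $c$ denote positive constants that may change from line to line. Differential inequalities for Lipschitz functions hold almost everywhere.

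## 2 Problem formulation

Consider the system
$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
where $f$ and $B$ are $\mathcal C^2$ and $B$ has rank $m\ge1$.

**Definition 1.** A *PtP maneuver* consists of a $\mathcal C^2$ embedding $x_\star:[s_\alpha,s_\omega]\to\mathbb R^n$ and $\mathcal C^1$ functions $u_\star$ and $\rho$ satisfying
$$x_\star'(s)\rho(s)=f(x_\star(s))+B(x_\star(s))u_\star(s),\tag{2}$$
where $\rho$ vanishes at $s_\alpha$ and $s_\omega$ and is positive in between. Its ends are denoted $(x_\alpha,u_\alpha)$ and $(x_\omega,u_\omega)$, and the linearization of (1) at $(x_\omega,u_\omega)$ is required to be stabilizable. The *orbit* $\mathcal O$ is the image of $x_\star$.

This is Definition 1 of Sætre and Shiriaev (2021) without the stabilizability of $x_\alpha$. We call a feedback $u=k(x)$ *admissible* if it is Lipschitz near $\mathcal O$ and $k(x_\star(s))=u_\star(s)$ for all $s$. The problem is the same as theirs.

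**Problem 2.** Find an admissible feedback for which $\mathcal O$ is an asymptotically stable set.

To measure the quality of a solution, we say that $\mathcal O$ is *stable with exponent* $\vartheta>0$ if all closed-loop solutions starting near it satisfy
$$\operatorname{dist}(\mathcal O,x(t))\le C\operatorname{dist}(\mathcal O,x(0))^\vartheta,\qquad t\ge0.$$

Let $(A,B_\alpha)$ be the linearization of (1) at $(x_\alpha,u_\alpha)$, let $\mathcal R$ be its controllable subspace, and put $d=\dim\mathcal R$. The *uncontrollable eigenvalues* are those of the map induced by $A$ on $\mathbb R^n/\mathcal R$. Define
$$F=x_\star'(s_\alpha),\qquad \lambda=\rho'(s_\alpha),\qquad \mu=\max\big(\{0\}\cup\{\operatorname{Re}z:\ z\text{ uncontrollable}\}\big).$$

**Assumption 3.** $\lambda>0$ and $F\in\mathcal R$.

Differentiating (2) gives
$$AF+B_\alpha u_\star'(s_\alpha)=\lambda F.\tag{3}$$
Hence $F\in\mathcal R$ holds automatically unless $\lambda$ is an uncontrollable eigenvalue.

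## 3 Preliminaries

### 3.1 Coordinates at the initial equilibrium

Let Assumption 3 hold. By translations and a scaling of time, we may take $x_\alpha=0$, $u_\alpha=0$, $s_\alpha=0$ and $\lambda=1$. This normalization is used in the present section and in Appendices A.1–A.5. Let $\Pi$ be a matrix of full row rank with kernel $\mathcal R$, and define $S$ by $\Pi A=S\Pi$.

Given rows $P_0,\dots,P_{d-1}$ with $P_0F=1$, reparameterize the maneuver so that $P_0x_\star(s)=s$ for small $s$. This changes neither $F$ nor $\lambda$. Extend $x_\star$, $u_\star$ and $\rho$ to $s<0$ by their tangent lines, and set
$$y=P_0x,\quad e=x-x_\star(y),\quad \xi_i=P_ie\ \ (1\le i<d),\quad \eta=\Pi e,\quad v=u-u_\star(y).$$
We will use the abbreviations
$$\Xi=\sum_{i=1}^{d-1}|\xi_i|,\qquad N=\|\eta\|,\qquad \Sigma=\Xi+N+y_-,\qquad Z=\Xi+N+|y|.$$

**Lemma 4.** *For each $a>0$, the rows $P_i$, a matrix $K$ and a vector $b$ can be chosen so that $(y,\xi,\eta)$ are $\mathcal C^1$ coordinates near the origin, with the following properties.*

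*i) For any input,*
$$\begin{aligned}\dot y&=\rho(y)+O(\Sigma+\|v\|),\\ \dot e&=(I-FP_0)(Ae+B_\alpha v)+O\big(Z(\Sigma+\|v\|)\big),\\ \dot\eta&=S\eta+O\big(Z(\Sigma+\|v\|)\big).\end{aligned}\tag{4}$$

*ii) If $d\ge2$ and $v=Ke+bw$ with $w$ scalar, then, writing $\xi_d:=w$,*
$$\dot y=\rho(y)+\xi_1+R_0,\qquad \dot\xi_i=-a\xi_i+\xi_{i+1}+R_i\ \ (1\le i<d),\qquad \dot\eta=S\eta+R_d,\tag{5}$$
*where $\sum_i\|R_i\|\le CZ(\Sigma+|w|)$.*

Near the origin, the orbit is the half-line $\{y\ge0,\ \xi=0,\ \eta=0\}$. Thus $\Sigma$ is comparable to $\operatorname{dist}(\mathcal O,x)$, and $Z$ is comparable to $\|x\|$.

### 3.2 Structure of the control law

The following informal calculation explains the design. Suppose that an error $\delta$ in $\eta$ is present at the initial equilibrium. We cannot correct it, but we can push the state quickly to $y=y_1$. The push causes an excursion of order $y_1$, and quadratic terms add an error of order $y_1^2$ to $\eta$. The rest of the departure multiplies $\eta$ by $y_1^{-\mu}$. The largest error is therefore about
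$$\max\{y_1,\ (\delta+y_1^2)\,y_1^{-\mu}\}.$$
This can be made small with $\delta$ exactly when $\mu<2$.

The difficulty is that the best $y_1$ is a fractional power of $\delta$, whereas a Lipschitz feedback initially responds with an input of order $\delta$. We therefore use the coordinates $\xi$ as an amplifier, making them unstable once they exceed a threshold $|y|^\kappa$. Such an amplifier would keep itself running, so it is interrupted on a sequence of shells around the origin.

Specifically, for $\kappa\in(1,2)$ and a small $\epsilon>0$, let
$$\ell_j=(1+\epsilon)^j,\qquad J=\bigcup_{j\ge0}\big[\ell_j,(1+\epsilon^2)\ell_j\big],\qquad \sigma(Z)=\min\{1,\operatorname{dist}(J,\ln(1/Z))\}.$$
With $a=3+18/\epsilon^2$ and a large constant $M\ge1$, the control law near $x_\alpha$ is
$$u=u_\star(y)+Ke+bw,\qquad w=\Xi+N+My_-+12a\,\sigma(Z)\big(\Xi-|y|^\kappa\big)_+,\tag{6}$$
with $w=0$ at the origin. It equals $u_\star$ on the orbit. It is Lipschitz, because $|\sigma'(Z)|\le1/Z$ and the Lipschitz factor $(\Xi-|y|^\kappa)_+$ is at most $Z$.

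## 4 Main results

**Theorem 5.** *Let Assumption 3 hold, with $d\ge2$ and $\mu<2\lambda$. For every*
$$0<\vartheta<\vartheta_*:=\min\Big\{\frac{\lambda}{\lambda+\mu},\ 1-\frac{\mu}{2\lambda}\Big\},$$
*there are an admissible feedback and constants $C,\gamma>0$ such that all solutions starting near $\mathcal O$ satisfy*
$$\operatorname{dist}(\mathcal O,x(t))\le C\mathrm e^{-\gamma t}\operatorname{dist}(\mathcal O,x(0))^\vartheta,\qquad t\ge0.\tag{7}$$
*In particular, Problem 2 has a solution.*

Consider a mechanical system $\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q+\mathbf G(q)=\mathbf B_uu$, where $\mathbf C$ contains the Coriolis terms, $\mathbf G$ is the gradient of the potential energy and $\mathbf B_u$ is constant. Here $d\ge2$ always holds. If the potential has a positive semidefinite Hessian at the initial configuration, then the spectrum of $A$ lies on the imaginary axis, which gives the following.

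**Corollary 6.** *For such a system and initial configuration, every PtP maneuver with $\lambda>0$ can be stabilized as in (7) with any $\vartheta\in(0,1)$, whether or not the initial linearization is stabilizable.* $\square$

We turn to lower bounds. The first holds for every system.

**Theorem 7.** *Let Assumption 3 hold with $\mu>0$. If an admissible feedback makes $\mathcal O$ stable with exponent $\vartheta$, then $\vartheta\le\max\{\lambda/(\lambda+\mu),\,1/2\}$.*

If $d\ge2$ and $0<\mu\le\lambda$, the supremum of the attainable exponents is therefore exactly $\lambda/(\lambda+\mu)$, whatever the nonlinear terms. For larger $\mu$ we use an example.

**Example 8.** Fix $\mu>0$, and consider
$$\ddot q=u,\qquad \dot\zeta=h(q)\zeta+(\dot q-\rho(q))^2.\tag{8}$$
The functions $\rho$ and $h$ are smooth, with $\rho(q)=q$ and $h(q)=\mu$ for $q\le1$. Moreover, $\rho>0$ on $(0,2)$, $\rho(2)=0$ and $h(2)<0$. In the coordinates $(q,\dot q,\zeta)$, the curve $x_\star(s)=(s,\rho(s),0)$, $s\in[0,2]$, is a PtP maneuver with $u_\star=\rho'\rho$. It satisfies Assumption 3 with $\lambda=1$ and $d=2$.

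No input keeps a solution with $\zeta(0)>0$ near the initial equilibrium. By Theorem 5, the orbit can nevertheless be stabilized if $\mu<2$. The square in (8) is a sign-definite drift of the kind that obstructs local controllability; see Beauchard and Marbach (2018).

**Theorem 9.** *Let $0<\delta\le1/\mathrm e$. For every locally integrable input, the solution of (8) starting at $(0,0,\delta)$ satisfies*
$$\sup_{t\ge0}\operatorname{dist}(\mathcal O,x(t))\ge\begin{cases}\min\{1,2-\mu\}\,\delta^{1-\mu/2},&\mu<2,\\ 1/\ln(1/\delta),&\mu=2,\\ \mu-2,&\mu>2.\end{cases}$$

Thus Theorem 5 cannot be extended to any ratio $\mu/\lambda\ge2$, and $\vartheta_*$ cannot be raised for $\lambda\le\mu<2\lambda$. This remains so if discontinuous, time-varying or dynamic controllers are allowed.

Finally, simpler control laws cannot reach these limits, and the hypothesis $d\ge2$ is needed.

**Proposition 10.** *Let Assumption 3 hold with $\mu>0$, and let $k$ be admissible. Suppose that either*

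*i) $d=1$; or*

*ii) near $x_\alpha$, the map $k$ is $\mathcal C^1$ in an open cone with vertex $x_\alpha$ that contains the direction $F$, and its Jacobian has a limit at $x_\alpha$ within this cone.*

*If $\mu>\lambda$, then $\mathcal O$ is unstable. If $\mu\le\lambda$, then it is not stable with any exponent $\vartheta>1-\mu/\lambda$.*

Case ii) includes the control law $u=u_\star(p)+K(p)(x-x_\star(p))$ of Sætre and Shiriaev (2021), for every smooth gain $K$ and every projection operator $p=p(x)$ whose gradient extends continuously from the tube around the orbit to $x_\alpha$.

## 5 Application to the Pendubot

The Pendubot (Spong and Block, 1995) is an actuated arm that carries a passive pendulum. Let the arm have length $l$ and make the angle $\phi$ with the horizontal, so that the elbow is at $(X,Y)=l(\cos\phi,\sin\phi)$. Let $\theta$ be the pendulum's angle from the upright, positive toward increasing $X$. We choose the unit of length so that its center of oscillation is at distance one from the elbow.

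After partial feedback linearization, which does not affect Problem 2, the equations are
$$\ddot\phi=u,\qquad \ddot\theta+\ddot X\cos\theta-(g+\ddot Y)\sin\theta=0.\tag{9}$$
At $\phi=\theta=0$ the linearization is $\ddot\phi=u$, $\ddot\theta=g\theta$. Hence $d=2$ and $\mu=\sqrt g$.

**Proposition 11.** *Consider a PtP maneuver of (9) that starts at this equilibrium and has $\lambda\ne\mu$. Then $2\lambda\ne\mu$, and:*

*a) if $\mu<2\lambda$, Problem 2 has a solution;*

*b) if $\mu>2\lambda$, no continuous feedback with $k(x_\alpha)=u_\alpha$ makes $\mathcal O$ stable.*

*Maneuvers as in b) exist for every $\lambda\in(0,\mu/2)$.*

The maneuvers constructed for b) raise the arm slowly through a small angle while the pendulum stays nearly upright. Thus the threshold of Theorem 5 is met in an ordinary task for a standard mechanism.

## 6 Discussion

**Consequences for planning.** Sætre and Shiriaev (2021) point to slow departure from the initial equilibrium as a practical drawback. At an unstabilizable equilibrium, the departure rate can decide whether a stabilizing feedback exists at all. Under Assumption 3 and $d\ge2$, the planning constraint $\rho'(s_\alpha)>\mu/2$ guarantees that it does.

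**Size of the constants.** The law (6) serves to determine what is possible. Its gains are large, and the neighborhood obtained in the proof is small. Some sensitivity is unavoidable, since Theorem 7 excludes the usual estimate with $\vartheta=1$ whenever $\mu>0$.

**Cases not covered.** The condition $F\in\mathcal R$ cannot simply be omitted. To see this, place the uncontrolled equation $\dot x_1=x_1(1-x_1)$ beside a double integrator. The orbit from $x_1=0$ to $x_1=1$ has $\mu=\lambda$ and $d=2$, but all solutions with $x_1<0$ diverge. We do not decide whether asymptotic stability without a power-law estimate is always attainable at $\mu=2\lambda$. Nor do we classify the individual systems for which Problem 2 is solvable when $\mu>2\lambda$.

## 7 Conclusion

A PtP maneuver can be orbitally stabilized by static Lipschitz feedback even when its initial equilibrium cannot be stabilized by any means. If the maneuver departs exponentially along a controllable subspace of dimension at least two, it suffices that the uncontrollable modes grow at less than twice the departure rate. Neither this factor nor the bound on the stability exponent can be improved in general.

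## A Appendix

### A.1 Proof of Lemma 4

We adapt the standard reduction to a single-input chain. Choose $K_1$ with $K_1F=u_\star'(0)$, and put $A_1=A+B_\alpha K_1$. By (3), $A_1F=F$.

The pair induced on $\mathcal R/\mathbb RF$ is controllable. After adding to $K_1$ a matrix that annihilates $F$, we may therefore assume that $A_1|_{\mathcal R}$ has distinct real eigenvalues. By the Hautus test, none of its left eigenvectors annihilates $B_\alpha$. For generic $b$, the vectors $A_1^iB_\alpha b$, $0\le i<d$, thus form a basis of $\mathcal R$.

Choose $P_0$ so that $P_0A_1^iB_\alpha b$ is $0$ for $i<d-1$ and $1$ for $i=d-1$. Set
$$P_i=P_0(A_1-I)(A_1+aI)^{i-1},\qquad 1\le i\le d.$$
The rows $P_0,\dots,P_{d-1}$ are coordinates on $\mathcal R$. Since $0\neq F\in\mathcal R$ and $P_iF=0$ for $i\ge1$, we have $P_0F\ne0$. Rescale $P_0$ and $b$ reciprocally so that $P_0F=1$, and take $K=K_1-bP_d$. The map $x\mapsto(y,\xi,\eta)$ is $\mathcal C^1$, with an invertible derivative at $0$.

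Identity (2) holds at $s=y$ if $y\ge0$. By (3), it holds up to $O(y^2)$ if $y<0$. Expansion about $x_\star(y)$ therefore gives
$$\dot x=x_\star'(y)\rho(y)+Ae+B_\alpha v+O\big(Z(\Sigma+\|v\|)\big).$$
Equations (4) follow from $\dot e=(I-x_\star'(y)P_0)\dot x$, together with $P_0x_\star'(y)=1$, $x_\star'(y)=F+O(|y|)$, $\Pi F=0$ and $\Pi B_\alpha=0$.

For (5), use in addition $P_0e=0$, $P_0A_1=P_0+P_1$, and $P_iA_1=-aP_i+P_{i+1}$ for $1\le i<d$. Note also that $P_iB_\alpha b$ is $0$ for $i<d-1$ and $1$ for $i=d-1$. ∎

### A.2 Proof of Theorem 5

The supremum of $\min\{1,\kappa-\mu\}/\kappa$ over $\kappa\in(1,2)$ is $\vartheta_*$. We can therefore fix $\kappa\in(1,2)$ and $\epsilon\in(0,1/10)$ such that
$$\bar\mu:=\frac{\mu+4\epsilon}{1-\epsilon}<\kappa,\qquad \vartheta_1:=\frac{1-8\epsilon}{\kappa(1+\epsilon)^2}\min\{1,\kappa-\bar\mu\}>\vartheta.$$
Choose $\Pi$ so that $\eta^{\mathsf T}S\eta\le(\mu+\epsilon)\|\eta\|^2$, and apply (6). The constant $M$ is specified in Step 2 and depends only on $a$ and $d$.

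In Steps 1–5 we prove that
$$\Sigma(t)\le C\mathrm e^{-\gamma t}\Sigma(0)^\vartheta\tag{10}$$
for as long as the solution remains in $U=\{Z<r\}$. All assertions in these steps are understood up to the first exit from $U$. The constants are independent of the solution and of $r<1$, which we decrease finitely many times.

**Step 1: An invariant cone.** We have $\Sigma\le w\le C\Sigma$, and $\rho(y)=y$ for $y<0$. Hence (5) gives $|\dot\Sigma|\le L\Sigma$ for some constant $L$, and we may assume that $\Sigma>0$. Put $\beta_i=(a+L+1)^{i-d}$, and take $r$ so small that $\sum_i\|R_i\|\le\beta_1\Sigma/4$.

For $h\in\{1/2,1\}$, let $\Delta_i=h\beta_i\Sigma-\xi_i$. Then $\Delta_d\le0$, and for $i<d$,
$$\dot\Delta_i\le-a\Delta_i+h\beta_i(a+L)\Sigma+|R_i|-\xi_{i+1}\le-a\Delta_i+\Delta_{i+1}.$$
Thus $\Delta=\sum_{i<d}(\Delta_i)_+$ satisfies $\dot\Delta\le-(a-1)\Delta$. Taking $h=1/2$ shows that
$$\mathcal K=\{\xi_i\ge\beta_i\Sigma/2\text{ for }1\le i<d\}$$
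is forward invariant. With $h=1$, we have $\Delta\ge\beta_1\Sigma/2$ outside $\mathcal K$. Hence
$$\Sigma(t)\le C\mathrm e^{-t}\Sigma(0)\tag{11}$$
up to the first time $t_0$ at which the solution lies in $\mathcal K$. If there is no such time, (10) follows. Otherwise, (11) extends to $t\le t_0+3$ with a larger $C$.

**Step 2: The state moves forward.** In $\mathcal K$, all $\xi_i$ are positive, and
$$\dot y\ge\rho(y)+\tfrac12\xi_1,\qquad \dot\xi_i\ge-a\xi_i+\tfrac12\xi_{i+1}.\tag{12}$$
Suppose that $y<0$ on $[t_0,t_0+2]$, and put $\bar y=-y(t_0+1)$. Since $\dot y\ge y$, we have $w\ge My_-\ge M\bar y/\mathrm e$ on $[t_0,t_0+1]$. Integrating the chain in (12) gives $\xi_1\ge c_aM\bar y$ on $[t_0+1,t_0+2]$, where $c_a>0$ depends only on $a$ and $d$. It follows that
$$\mathrm e^{-1}y(t_0+2)\ge-\bar y+c_aM\bar y/4.$$
With $M=\max\{1,4/c_a\}$, this is a contradiction.

By (12), $y\ge0$ from time $t_0+2$ on. For $t\ge t_0+3$ we then have $y(t)\ge\frac12\int_{t-1}^t\xi_1\ge c\Sigma(t)$. Consequently,
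$$y\le Z\le Cy,\qquad \Sigma\le C\Xi,\qquad (1-\epsilon)y\le\dot y\le Cy,\qquad \dot N\le(\mu+\epsilon)N+Cy\Sigma.\tag{13}$$

Restart the clock at $t_0+3$, and put $\delta=\Sigma(0)<r$ and $\ell=\ln(1/\delta)$. By (13), the solution leaves $U$ within time $2\ell$. It now suffices to prove
$$\Sigma(t)\le C\delta^{\vartheta_1}.\tag{14}$$
Indeed, (14) gives $\Sigma(t)\le C\delta^\vartheta\mathrm e^{-(\vartheta_1-\vartheta)t/2}$, which together with (11) yields (10).

Set $y_1=\delta^{(1-8\epsilon)/\kappa}$. In Steps 3 and 4 we assume that $y(0)\le y_1$.

**Step 3: The push is short.** By (13), there is $C_0\ge1$ such that $N\ge C_0y^\kappa$ implies $\Xi\ge2y^\kappa$. Let $[0,t_1)$ be the maximal initial interval, possibly empty, on which $N>C_0y^\kappa$. On this interval, (6) and (12) give
$$\dot\Xi\ge-a\Xi+w/2\ge(3\sigma-1)a\Xi.\tag{15}$$
Write $t_1=T_0+T_1$, where $T_0$ is the time spent with $\sigma<1$.

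When $\sigma<1$, the number $\ln(1/y)$ is within a constant distance of $J$. It lies in $[0,\ell+C]$ and decreases at rate at least $1-\epsilon$. The components of $J$ that meet $[0,\ell+C]$ are $O(\ln\ell)$ in number, and their total length is at most $\epsilon(1+\epsilon)(\ell+C)$. Hence $T_0\le2\epsilon\ell$ for small $r$.

Since $\Xi(0)\ge\delta/C$ and $\Xi<r$, integration of (15) gives $2aT_1-aT_0\le\ell$. Thus $T_1\le2\epsilon\ell$ and $t_1\le4\epsilon\ell$.

On $[0,t_1)$ we have $y\Sigma\le Cy^{2-\kappa}N$. As $\kappa<2$, (13) gives $\dot N\le(\mu+2\epsilon)N\le2N$ for small $r$. If $t_1>0$, it follows that
$$y(t_1)^\kappa\le N(t_1)\le\delta\mathrm e^{8\epsilon\ell}=y_1^\kappa.$$
So $y(t_1)\le y_1$, and this also holds if $t_1=0$.

**Step 4: The amplifier is reset.** By (13), the ratio $\nu=N/y^\kappa$ satisfies
$$\dot\nu\le-3\epsilon\nu+Cr^{2-\kappa},\qquad \nu(t_1)\le C_0.$$
For small $r$, we therefore have $\nu\le\epsilon/3$ from some time $t_1+C$ on. At that time, $y\le Cy_1$.

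Let $j$ be the largest index with $\ell_{j+1}\le\ln(1/y_1)$, and put $y_2=\mathrm e^{-\ell_j}$. Then
$$y_1\le y_2^{1+\epsilon},\qquad y_2\le y_1^{1/(1+\epsilon)^2}.\tag{16}$$
By (13), $\sigma=0$ while $y$ crosses the interval $[y_2^{1+\epsilon^2},\,y_2/C]$. By (16), for small $r$ this crossing begins after the bound $\nu\le\epsilon/3$ has taken effect.

Whenever $y>0$ and the last term of $w$ in (6) vanishes, we have $w=\Xi+N$, and (5) gives
$$\dot\Xi\le-(a-3)\Xi+2N.\tag{17}$$
Together with $\dot y\le2y+2\Xi+N$ and $\dot N\le3N+\Xi$, this yields $\dot Z\le6Z$. The crossing therefore lasts at least $\epsilon^2\ell_j/6-C$.

During the crossing, $\chi=\Xi/y^\kappa$ satisfies $\dot\chi\le-(a-3)\chi+2\nu$, and initially $\chi\le Cy_2^{-2}$. Recall that $(a-3)\epsilon^2/6=3$. At the end $t_2$ of the crossing, for small $r$,
$$\chi\le Cy_2+\frac{2\epsilon}{3(a-3)}<\frac12.$$
Thus $E:=N+\epsilon\Xi$ satisfies $E<\epsilon y^\kappa$ at time $t_2$. Up to this time, $y\le y_2$ and $\Sigma\le Cy_2$.

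**Step 5: The amplifier stays off.** Where $E<\epsilon y^\kappa$, we have $\Xi<y^\kappa$, so (17) holds. With (13), this gives $\dot E\le(\mu+4\epsilon)E$ for small $r$. Hence $E/y^{\bar\mu}$ does not increase. Since $\bar\mu<\kappa$ and $y$ increases, the inequality $E<\epsilon y^\kappa$ persists. For $t\ge t_2$,
$$E(t)\le E(t_2)\,y(t_2)^{-\bar\mu}\le y_2^{\kappa-\bar\mu}.$$
By Step 4 and (16), this proves (14) when $y(0)\le y_1$.

If instead $y(0)>y_1$, then $E(0)\le\delta=\delta^{8\epsilon}y_1^\kappa<\epsilon y(0)^\kappa$. The same argument applies from time zero and gives $E\le\delta y_1^{-\bar\mu}\le y_1^{\kappa-\bar\mu}$. So (14), and with it (10), holds in all cases.

**Step 6: The rest of the orbit.** Here we use the construction of Hauser and Hindman (1995). Let $K_\omega$ stabilize the linearization at $x_\omega$, and let $\|\cdot\|_W^2$ be a strict quadratic Lyapunov function for the resulting linear system. Let $x_\star(p(x))$ be the point of $\mathcal O$ nearest to $x$ in this norm. Since $\mathcal O$ is a compact embedded $\mathcal C^2$ arc, $p$ is well defined and Lipschitz near $\mathcal O$, and it is $\mathcal C^1$ near the interior points of the arc.

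Join (6) to the admissible feedback $u_\star(p)+K_\omega(x-x_\star(p))$ by a smooth partition of unity, using only (6) on $U$ and only the latter near $x_\omega$. The result is admissible. We can choose $s_\alpha<s_1<s_2<s_\omega$ and a neighborhood $\mathcal N$ of $\mathcal O$ in which the following hold.

- The region $p\le s_1$ lies in $U$.
- In the region $s_1\le p\le s_2$, we have $\dot p\ge c$, because $\dot p=\rho(p)>0$ on the orbit.
- In the region $p\ge s_2$, the function $V=\min_s\|x-x_\star(s)\|_W^2$ satisfies $\dot V\le-cV$.

For the last property, bound $V$ from above by the squared distance to the nominal solution through $x_\star(p(x))$. That distance decays because the linearization along the maneuver is close to the one at $x_\omega$ when $s_2$ is close to $s_\omega$.

A solution in $\mathcal N$ can visit these regions only in the order listed. It spends a bounded time in the second, where its distance to $\mathcal O$ grows by at most a constant factor, by Grönwall's inequality. With (10), this proves (7) for as long as the solution is in $\mathcal N$. Solutions starting close enough to $\mathcal O$ therefore never leave $\mathcal N$. ∎

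### A.3 Proof of Theorem 7

An admissible feedback has $\|v\|\le C\Sigma$ near the origin. Fix $\beta>1$ with $\beta\ne\mu$, and a small $r$ such that $\rho(y)\le\beta y$ on $[0,r]$. Let $\pi$ be a left eigenvector of $S$ for an eigenvalue $z$ with real part $\mu$, and put $\zeta=\pi\eta$. By (4), $\dot\zeta=z\zeta+O(Z\Sigma)$.

Start with $y=0$, $\xi=0$, $|\zeta|=\delta$ and $\|\eta\|\le C\delta$. Stability with exponent $\vartheta$ gives $\Sigma\le D:=C\delta^\vartheta$ while $Z<r$. Since $\dot y\le\beta y+CD$ for $y\ge0$, we obtain $Z\le C_1D\mathrm e^{\beta t}$. These bounds hold up to the time $T$ defined by $C_1D\mathrm e^{\beta T}=r/2$. Variation of constants yields
$$\delta\le\mathrm e^{-\mu T}|\zeta(T)|+CD^2\int_0^T\mathrm e^{(\beta-\mu)t}\,dt\le C\big(D^{1+\mu/\beta}+D^2\big).$$
Letting $\delta\to0$ gives $\vartheta\min\{1+\mu/\beta,2\}\le1$. Now let $\beta\to1$. ∎

### A.4 Proof of Theorem 9

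The distance to $\mathcal O$ is at least $|\zeta|$. If $q$ never reaches $1$, then $\zeta\ge\delta\mathrm e^{\mu t}$ is unbounded. Otherwise, let $T$ be the first time at which $q=1$. With $v=\dot q-q$,
$$\mathrm e^{-T}=\int_0^T\mathrm e^{-t}v\,dt,\qquad \zeta(T)=\mathrm e^{\mu T}\Big(\delta+\int_0^T\mathrm e^{-\mu t}v^2\,dt\Big).$$
The Cauchy–Schwarz inequality gives
$$\zeta(T)\ge\delta\mathrm e^{\mu T}+\Big(\int_0^T\mathrm e^{(2-\mu)t}\,dt\Big)^{-1}.$$

- If $\mu>2$, the second term is at least $\mu-2$.
- If $\mu=2$, the second term is $1/T$. This suffices when $T\le\ln(1/\delta)$, and otherwise the first term exceeds $1$.
- If $\mu<2$, the first term is at least $\delta^{1-\mu/2}$ when $\mathrm e^T\ge\delta^{-1/2}$. Otherwise, the second is at least $(2-\mu)\mathrm e^{(\mu-2)T}\ge(2-\mu)\delta^{1-\mu/2}$. ∎

### A.5 Proof of Proposition 10

In case ii), $v=k(x)-k(x_\star(y))=K_0e+o(1)\|e\|$ as $x\to0$ in a narrow cone around $F$, where $K_0$ is the limiting Jacobian. In case i), $(I-FP_0)B_\alpha=0$, and $v=O(\|e\|)$ for $y>0$. In both cases, (4) gives in such a cone
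$$\dot y=\rho(y)+O(\|e\|),\qquad \dot e=He+o(1)\|e\|,$$
where $H$ is a linear map of $\ker P_0$ satisfying $\Pi H=S\Pi$. Since $\Pi$ maps $\ker P_0$ onto $\mathbb R^{n-d}$, the map $H$ has an eigenvalue with real part $\mu$.

Fix $\beta>1$, and a number $\gamma\in(0,\mu)$ that is not the real part of an eigenvalue of $H$. Split $e=e_1+e_2$ along the spectral subspaces with real parts above and below $\gamma$, respectively, and use adapted Euclidean norms on them. Consider
$$\mathcal D=\{0<y\le r,\ \|e_2\|\le\|e_1\|\le hy\}.$$
For small $h$ and $r$, we have $y/2\le\dot y\le\beta y$ and $\frac{d}{dt}\|e_1\|\ge\gamma\|e_1\|$ in $\mathcal D$. Moreover, solutions cannot leave through the face $\|e_2\|=\|e_1\|$.

Fix a unit vector $\hat e$ in the first subspace and a small $y_0>0$. Consider the initial states $y=y_0$, $e=\tau\hat e$ with $0\le\tau\le hy_0$. The values of $\tau$ for which the solution stays in $\mathcal D$ until $y=r$ form a closed set containing $0$. For its largest element, the solution must touch the face $\|e_1\|=hy$ at some $y=y_1\in[y_0,r]$, since otherwise $\tau$ could be increased. When this solution reaches $y=r$,
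$$\|e_1\|\ge hy_1(r/y_1)^{\gamma/\beta}.$$
Its initial distance to $\mathcal O$ is at most $Cy_0$.

If $\mu>1$, choose $\beta<\gamma$. Then $\|e_1\|\ge hr$ however small $y_0$ is, so $\mathcal O$ is unstable. If $\mu\le1$, then $\|e_1\|\ge cy_0^{1-\gamma/\beta}$, which forces $\vartheta\le1-\gamma/\beta$. Let $\gamma\to\mu$ and $\beta\to1$. ∎

### A.6 Proof of Proposition 11

Since $0\le\lambda\ne\mu$, (3) gives $F\in\mathcal R=\{\theta=\dot\theta=0\}$. Part a) now follows from Theorem 5.

The center of oscillation has coordinates $X_c=X+\sin\theta-l$ and $Y_c=Y+\cos\theta$. From (9), $\ddot X_c\cos\theta=(g+\ddot Y_c)\sin\theta$. Near the equilibrium, this reads
$$\ddot X_c=\Gamma(x,u)\big(X_c+l(1-\cos\phi)\big),\tag{18}$$
where $\Gamma=(g+\ddot Y_c)/\cos\theta$ is continuous and $\Gamma(0,0)=g$.

Take $s_\alpha=0$. Along the maneuver, $\phi=\phi_1s+o(s)$ and $\dot\phi=\lambda\phi_1s+o(s)$, where $\phi_1\ne0$ because $0\ne F\in\mathcal R$. Both $X_c$ and $\dot X_c$ are $\mathcal C^2$ functions of $s$ that vanish at $0$ together with their first derivatives. Write $X_c=\varkappa s^2+o(s^2)$. Differentiating twice along $\dot s=\rho(s)$ gives $\ddot X_c=4\lambda^2\varkappa s^2+o(s^2)$. Substitution in (18) yields
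$$(4\lambda^2-g)\varkappa=gl\phi_1^2/2.$$
Hence $2\lambda\ne\mu$, and $\varkappa<0$ in case b).

In that case, let $k$ be continuous with $k(0)=0$. Choose a closed ball $\mathcal B$ about the origin such that $\Gamma(x,k(x))\ge g/2$ on $\mathcal B$ and $X_c<0$ on $(\mathcal O\cap\mathcal B)\setminus\{0\}$. Start at rest with $\phi=0$ and a small $\theta>0$. By (18), $X_c$ stays positive and satisfies $\ddot X_c\ge gX_c/2$ in $\mathcal B$. Every such solution therefore reaches $\partial\mathcal B\cap\{X_c\ge0\}$. This compact set is disjoint from $\mathcal O$, which proves b).

For existence, let $0<2\lambda<\mu$ and consider $\dot s=\lambda\sin s$ on the circle. Prescribe $\phi=\varepsilon\Phi(s)$, where $\Phi$ is smooth, $2\pi$-periodic and equal to $s$ on $[0,\pi]$. Then (9) defines a flow in $(s,\theta,\dot\theta)$. For $\varepsilon=0$, the circle $\theta=\dot\theta=0$ is invariant, with normal rates $\pm\mu$ and tangential rates in $[-\lambda,\lambda]$. It is thus 2-normally hyperbolic.

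A compact 2-normally hyperbolic invariant manifold persists as a nearby $\mathcal C^2$ manifold under $\mathcal C^2$-small perturbations (Hirsch et al., 1977, Thm. 4.1). For small $\varepsilon>0$, there is therefore an invariant $\mathcal C^2$ graph over $s$. Its points over $s=0$ and $s=\pi$ are equilibria near the upright position, so they have $\theta=\dot\theta=0$. At $s=\pi$, the linearization is
$$\ddot\phi=u,\qquad \ddot\theta=g\theta+l\sin(\varepsilon\pi)\,u,$$
which is controllable. The part of the graph over $[0,\pi]$ is the required maneuver. ∎
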